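\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\id}{\mathrm{id}}

\title{A short proof of the continuous-time limit for\\ inferring Gaussian dynamics with growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drift and growth in a cell population can be fitted to snapshots by minimising a
regularised unbalanced transport loss. For Ornstein--Uhlenbeck processes with quadratic
fitness, Zhang, Maddu, Qiu and Chard\`es computed the continuous-time limit of this loss
and showed that the limit has a unique minimiser. Their proof is a long second-order
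expansion of the closed formula for the Gaussian Hellinger--Kantorovich cost. We give a
short, self-contained proof of the whole theorem that neither uses nor derives that
formula. We generate the second of two Gaussian measures from the first by a quadratic
potential, so that the optimal plan is known in advance. The inverse function theorem
shows that all nearby pairs arise in this way, and the limit is read off by inverting a
diagonal operator. The coefficients need only be square integrable in time, and the
diffusivity may be degenerate.
\end{abstract}

\section{Introduction}

When a population is seen only through snapshots, a change in its distribution can be
explained by motion or by unequal growth. Unbalanced probability flow inference (UPFI),
due to Zhang, Maddu, Qiu and Chard\`es \cite{zmqc}, chooses among these explanations by
adding an energy penalty to a transport loss. The main theorem of \cite{zmqc} treats the
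linear-quadratic model: as the snapshots become dense, the rescaled loss converges to an
explicit functional with exactly one minimiser.

The difficult step is to find the second-order behaviour of the transport cost between
nearby Gaussian measures. This cost is a complicated function of the two measures, but a
simple function of the first measure and the optimal potential. We therefore take the
potential as the independent variable. Since the cost is quadratic to leading order, the
change of variable is needed only to first order.

\paragraph{Linear dynamics with quadratic fitness}
The population density of an Ornstein--Uhlenbeck (OU) process with quadratic fitness on
$\R^d$ obeys
\begin{equation}\label{eq:pde}
\begin{gathered}
\partial_t\rho_t=-\nabla\cdot(u_t\rho_t-D_t\nabla\rho_t)+g_t\rho_t,\\
u_t(x)=A_tx+e_t,\qquad g_t(x)=b_t+c_t^\top x+\tfrac12x^\top\Gamma_tx,
\end{gathered}
\end{equation}
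with $\Gamma_t$ and $D_t$ symmetric. We collect the coefficients in
$\theta=(A,e,b,c,\Gamma,D)$. A path $t\mapsto\theta_t$ is \emph{admissible} if it is square
integrable on $[0,T]$, with $\Gamma_t\preceq0$ and $D_t\succeq0$. A solution of
\eqref{eq:pde} is a narrowly continuous curve of finite measures that satisfies the
equation in the sense of distributions.

A \emph{Gaussian measure} is $\nu_z=m\,\mathcal N(\mu,\Sigma)$ with $m>0$ and
$\Sigma\succ0$. Its coordinates $z=(\log m,\mu,\Sigma)$ range over an open convex subset
$Z$ of $V=\R\times\R^d\times\mathbb S^d$, where $\mathbb S^d$ denotes the symmetric
matrices. We give $V$ the inner product
\[
\langle(a,p,C),(h,v,B)\rangle=ah+p^\top v+\tfrac12\tr(CB).
\]
A \emph{quadratic} is a polynomial on $\R^d$ of degree at most two.

\paragraph{Problem statement}
Fix $\gamma>0$ and put $q=2/\gamma$. The theorem of \cite{zmqc} concerns the unbalanced
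Sinkhorn divergence $S_{\varepsilon,\gamma}$ at $\varepsilon=0$. This is the Gaussian
Hellinger--Kantorovich cost
\begin{equation}\label{eq:G}
G(\nu,\nu')=\inf_\pi\Big\{\int|x-y|^2\,\diff\pi+\gamma\KL(\pi_1|\nu)
+\gamma\KL(\pi_2|\nu')\Big\}.
\end{equation}
Here $\pi$ is a finite nonnegative measure on $\R^d\times\R^d$ with marginals
$\pi_1,\pi_2$. We use $\KL(s\nu|\nu)=\int(s\log s-s+1)\,\diff\nu$, and $\KL=+\infty$ when
there is no density $s$.

Let $\rho_t$ solve \eqref{eq:pde} with the true coefficients $\theta$ and Gaussian
$\rho_0$. Let $t_k=k\Delta t$, where $K\Delta t=T$. As in \cite{zmqc}, each prediction
starts from the preceding snapshot: on $(t_{k-1},t_k]$, the measure $\hat\rho_t$ solves
\eqref{eq:pde} with the inferred coefficients $\hat\theta$ and initial value
$\rho_{t_{k-1}}$. For $\alpha>0$ and $\lambda\ge0$, the loss is
\begin{equation}\label{eq:loss}
L=\sum_{k=1}^KG(\rho_{t_k},\hat\rho_{t_k})+\lambda\Delta t\int_0^TR_t\,\diff t,
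\qquad R_t=\int\big(|\hat u_t|^2+\alpha\hat g_t^2\big)\,\diff\rho_t.
\end{equation}
The diffusivity $\hat D$ is prescribed and need not equal $D$. The unknown is the path
$\vartheta=(\hat A,\hat e,\hat b,\hat c,\hat\Gamma)$. The task is to find the limit of
$\Delta t^{-1}L$ and to show that a single path minimises it.

\paragraph{Related work}
The theorem is due to \cite{zmqc}, whose Appendices A and B contain the only earlier proof
we know. That proof obtains the moment equations by Fourier characteristics and a Riccati
change of unknown. It then takes Janati's closed formula for $G$ \cite{janati} and expands
a matrix square root and two determinants to second order.

Several of our ingredients are known. The cost \eqref{eq:G}, its duality and its
optimality conditions come from Liero, Mielke and Savar\'e \cite{lms}. Descriptions of
unbalanced transport by a map and a growth factor are developed in \cite{ggv,ss}, and the
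exponential map of the related Hellinger--Kantorovich metric is studied in \cite{ccst}.
Proposition~\ref{prop:exact} is an elementary instance of this theory. Closest to it is
the work of Yang and Zhang \cite{yz}, who solve the problem for two given Gaussians
through a Riccati equation and then certify the answer with quadratic dual potentials. We
use the same kind of certificate, but start from the potential.

Liero, Mielke, Tse and Zhu \cite{lmtz} restrict the Hellinger--Kantorovich gradient
structure to Gaussians by pairing tangent vectors with quadratics. We use that pairing
too, and our operator $\Lambda_z$ is their reduced Onsager operator
\cite[eq.~(1.4)]{lmtz} in other coordinates. Our contribution is the short passage, by
local inversion, from the static cost \eqref{eq:G} to this operator and so to the theorem.
None of the cited results is assumed in the proofs.

\section{Methodology}

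\paragraph{Evolution of Gaussian measures}
Define $F(z,\theta)=(h,v,B)\in V$ by
\begin{equation}\label{eq:F}
\begin{aligned}
h&=b+c^\top\mu+\tfrac12\mu^\top\Gamma\mu+\tfrac12\tr(\Gamma\Sigma),\\
v&=(A+\Sigma\Gamma)\mu+\Sigma c+e,\\
B&=A\Sigma+\Sigma A^\top+\Sigma\Gamma\Sigma+2D.
\end{aligned}
\end{equation}
This map is polynomial in $z$ and linear in $\theta$. It gives the moment equations of
\cite[Proposition 2.1]{zmqc}, which we reprove in Appendix~\ref{app:ou}.

\begin{proposition}[Gaussian solutions]\label{prop:ou}
Let $\theta$ be admissible and $z_0\in Z$. Then $\dot z_t=F(z_t,\theta_t)$ has an
absolutely continuous solution in $Z$ on $[0,T]$, and $\nu_{z_t}$ is the only solution of
\eqref{eq:pde} starting from $\nu_{z_0}$.
\end{proposition}

\paragraph{Generating the target from a potential}
Given a Gaussian measure $\nu$ and a quadratic $\phi$, reweight $\nu$ and then move it by
$\nabla\phi$:
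\begin{equation}\label{eq:step}
\nu^\phi=(\id+\nabla\phi)_\#\big(\ee^{2q\phi+\frac q2|\nabla\phi|^2}\nu\big).
\end{equation}
The weight is chosen to make this motion optimal for \eqref{eq:G}.

\begin{proposition}[Exact cost]\label{prop:exact}
If $I+\nabla^2\phi\succ0$ and $\nu^\phi$ has finite mass, then $\nu^\phi$ is Gaussian and
\begin{equation}\label{eq:exact}
G(\nu,\nu^\phi)=\gamma\int\Big(1-2\ee^{q\phi}
+\ee^{2q\phi+\frac q2|\nabla\phi|^2}\Big)\,\diff\nu.
\end{equation}
\end{proposition}

To first order, \eqref{eq:step} is a step of \eqref{eq:pde} with drift $\nabla\phi$,
fitness $2q\phi$ and no diffusion. Suppose that $\phi$ has mean $a$ under
$\mathcal N(\mu,\Sigma)$, gradient $p$ at $\mu$, and Hessian $C$. For this drift and
fitness, \eqref{eq:F} becomes
\begin{equation}\label{eq:Lambda}
\Lambda_z(a,p,C)=\big(2qa,\ (I+2q\Sigma)p,\ C\Sigma+\Sigma C+2q\Sigma C\Sigma\big).
\end{equation}
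Write $\Sigma=\sum_i\sigma_i^2w_iw_i^\top$ with orthonormal $w_i$. In this basis
$\Lambda_z$ is diagonal with positive entries. In particular, it multiplies
$w_i^\top Cw_j$ by
\[
\omega_{ij}=\sigma_i^2+\sigma_j^2+2q\sigma_i^2\sigma_j^2.
\]
For $\delta=(h,v,B)\in V$ we may therefore set
\begin{equation}\label{eq:Q}
Q_z(\delta)=m\langle\Lambda_z^{-1}\delta,\delta\rangle
=m\Big(\frac{h^2}{2q}+v^\top(I+2q\Sigma)^{-1}v
+\sum_{i,j}\frac{(w_i^\top Bw_j)^2}{2\omega_{ij}}\Big).
\end{equation}

\begin{proposition}[Cost between nearby Gaussians]\label{prop:local}
As $\delta\to0$, uniformly for $z$ in compact subsets of $Z$,
\[
G(\nu_z,\nu_{z+\delta})=Q_z(\delta)+O(|\delta|^3).
\]
\end{proposition}

\paragraph{The limiting loss and its minimiser}
Summing this expansion over the snapshots gives the theorem of \cite{zmqc}.
Appendix~\ref{app:loss} proves it, together with Propositions~\ref{prop:exact}
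and~\ref{prop:local}.

\begin{theorem}[Continuous-time loss]\label{thm:main}
Let $\theta$ and $\hat\theta$ be admissible. Write
$\rho_t=\nu_{z_t}=m_t\mathcal N(\mu_t,\Sigma_t)$ and
\[
(h_t,v_t,B_t)=F(z_t,\theta_t),\qquad(\hat h_t,\hat v_t,\hat B_t)=F(z_t,\hat\theta_t).
\]
Let $\Sigma_t=\sum_i\sigma_{i,t}^2w_{i,t}w_{i,t}^\top$ be an orthonormal
eigendecomposition, and put $\sigma_{i,q,t}^2=1+q\sigma_{i,t}^2$ and
$X_t=2\Sigma_t+q^{-1}I$. As $\Delta t\to0$ with $K\Delta t=T$, the rescaled loss
$\Delta t^{-1}L$ converges to
\begin{equation}\label{eq:limit}
\begin{aligned}
\mathcal L={}&q^{-1}\int_0^Tm_t\bigg(\|v_t-\hat v_t\|_{X_t^{-1}}^2
+\frac12(h_t-\hat h_t)^2\\
&\quad+q\sum_{i,j}\frac{\sigma_{i,t}^2\sigma_{j,q,t}^2}
{(\sigma_{j,q,t}^2\sigma_{i,t}^2+\sigma_{i,q,t}^2\sigma_{j,t}^2)^2}
\big(w_{i,t}^\top(B_t-\hat B_t)w_{j,t}\big)^2\bigg)\diff t
+\lambda\int_0^TR_t\,\diff t,
\end{aligned}
\end{equation}
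where $\|v\|^2_{X^{-1}}=v^\top X^{-1}v$. The penalty $R_t$ is strongly convex in
$\vartheta_t=(\hat A_t,\hat e_t,\hat b_t,\hat c_t,\hat\Gamma_t)$, uniformly in $t$. If
$\lambda>0$, then exactly one admissible path $\vartheta^\star$ minimises $\mathcal L$, up
to null sets of times. It is continuous when $\theta$ and $\hat D$ are.
\end{theorem}

By linearity, $h_t-\hat h_t$, $v_t-\hat v_t$ and $B_t-\hat B_t$ are given by \eqref{eq:F}
with $\theta_t-\hat\theta_t$ in place of $\theta$. These are the three expressions listed
in the statement in \cite{zmqc}.

\section{Results}

We record three consequences that connect our formulation to that of \cite{zmqc}. The
proof of Theorem~\ref{thm:main} does not use them.

\paragraph{Equal covariances}
Take $\phi(x)=a+p^\top(x-\mu)$. Then $\nu_z^\phi$ has covariance $\Sigma$, mean $\mu+v$
with $v=(I+2q\Sigma)p$, and mass $m'=m\exp(2qa+2q^2p^\top\Sigma p+\frac q2|p|^2)$. With
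$X=2\Sigma+q^{-1}I$, formula \eqref{eq:exact} gives
\[
G(\nu_z,\nu_z^\phi)=\frac2q\Big(m+m'-2\sqrt{mm'}\,\ee^{-\frac14v^\top X^{-1}v}\Big).
\]
This is the equal-covariance case of the formula quoted in \cite[Appendix B]{zmqc}, so
the normalisations of the cost agree.

\paragraph{Vanishing entropic regularisation}
Let $G_\varepsilon$ be \eqref{eq:G} with $\varepsilon\KL(\pi|\nu\otimes\nu')$ added to the
objective. For measures of masses $m$ and $m'$, the divergence of \cite{sfvtp} is
\[
S_{\varepsilon,\gamma}(\nu,\nu')=G_\varepsilon(\nu,\nu')-\tfrac12G_\varepsilon(\nu,\nu)
-\tfrac12G_\varepsilon(\nu',\nu')+\tfrac\varepsilon2(m-m')^2.
\]
Clearly $G_\varepsilon\ge G$. For $\nu'=\nu^\phi$, add independent $\mathcal N(0,sI)$
noise to the second coordinate of the optimal plan in Appendix~\ref{app:exact}. The new
plan is a nondegenerate Gaussian, so its added entropy term is finite. Its objective in
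\eqref{eq:G} tends to $G(\nu,\nu')$ as $s\to0$. Hence
$G_\varepsilon(\nu,\nu')\to G(\nu,\nu')$ as $\varepsilon\to0$. The case $\phi=0$ shows
that the two self terms tend to zero, so
$S_{\varepsilon,\gamma}(\nu,\nu')\to G(\nu,\nu')$. By Appendices~\ref{app:local}
and~\ref{app:thm}, every pair in \eqref{eq:loss} has this form once $\Delta t$ is small.
Thus $L$ is then the limit of the entropic loss as $\varepsilon\to0$.

\paragraph{Prediction by the probability flow}
The UPFI algorithm replaces diffusion by transport along the score of the data. With the
exact score, its predictor has no diffusion and has drift
$\hat u_t(x)+\hat D_t\Sigma_t^{-1}(x-\mu_t)$. These coefficients are admissible, and
\eqref{eq:F} shows that they give the same value of $F$ at $z_t$ as $\hat\theta_t$ does.
The data term therefore has the same limit for this predictor.

\section{Discussion}

The proof uses one scalar convexity inequality, one Gaussian moment identity and the
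inverse function theorem. The moment identity serves three times: it gives the evolution
of the parameters, the derivative of $\phi\mapsto\nu^\phi$, and the leading term of the
cost. No matrix square root occurs, and no determinant is expanded to second order. The
argument also explains the covariance weights in \eqref{eq:limit}. After symmetrisation
they equal $1/(2\omega_{ij})$, where $\omega_{ij}$ is the sum of a transport part
$\sigma_i^2+\sigma_j^2$ and a growth part $2q\sigma_i^2\sigma_j^2$.

As in \cite{zmqc}, the limit is taken for fixed coefficient paths, with $\varepsilon\to0$
before $\Delta t\to0$. The unique minimiser is selected by the penalty and need not be
the true drift and fitness.

\appendix

\section{Gaussian moments and Ornstein--Uhlenbeck processes}\label{app:ou}

\subsection{Testing against quadratics}

Fix $z\in Z$. Write $\bar x=x-\mu$, and let $\E$ denote expectation under
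$\mathcal N(\mu,\Sigma)$. Every quadratic has a unique expression
\[
\phi_\xi(x)=a+p^\top\bar x+\tfrac12\big(\bar x^\top C\bar x-\tr(C\Sigma)\big),
\qquad\xi=(a,p,C)\in V.
\]
Its integral against $m'\mathcal N(\mu',\Sigma')$ is
$m'\big(\phi_\xi(\mu')+\frac12\tr(C\Sigma')\big)$. So if a curve $z(s)$ passes through $z$
at $s=0$ with velocity $\dot z$, then
\begin{equation}\label{eq:pair}
\frac{\diff}{\diff s}\Big|_{s=0}\int\phi_\xi\,\diff\nu_{z(s)}=m\langle\xi,\dot z\rangle.
\end{equation}

Now take any coefficients $\theta$, with no sign conditions. Odd moments of $\bar x$
vanish, and
$\operatorname{Cov}(\bar x^\top C\bar x,\bar x^\top\Gamma\bar x)
=2\tr(C\Sigma\Gamma\Sigma)$. Hence
\begin{align*}
\E[u\cdot\nabla\phi_\xi]&=p^\top u(\mu)+\tr(CA\Sigma),\\
\E[g\phi_\xi]&=a\,\E g+p^\top\Sigma\nabla g(\mu)+\tfrac12\tr(C\Sigma\Gamma\Sigma).
\end{align*}
In \eqref{eq:F} we have $h=\E g$ and $v=u(\mu)+\Sigma\nabla g(\mu)$. Adding the two lines
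and $\tr(DC)$ gives the moment identity
\begin{equation}\label{eq:moment}
\E\big[u\cdot\nabla\phi_\xi+\tr(D\nabla^2\phi_\xi)+g\phi_\xi\big]
=\langle\xi,F(z,\theta)\rangle.
\end{equation}

\subsection{Gaussian solutions}

\begin{proof}[Proof of Proposition~\ref{prop:ou}]
The right side of the ODE is locally Lipschitz in $z$, with bounds integrable in time, so
there is a unique local solution. While it lies in $Z$, the signs of $\Gamma$ and $D$ give
\[
\frac{\diff}{\diff t}\tr\Sigma\le2\|A\|\tr\Sigma+2\tr D,\qquad
\frac{\diff}{\diff t}\log\det\Sigma\ge2\tr A+\tr(\Gamma\Sigma).
\]
The first inequality bounds $\Sigma$ by Gr\"onwall's lemma, and the second then keeps it
away from the singular matrices. The mean solves a linear equation, and $\log m$ is the
integral of $h$. The solution thus stays in a compact subset of $Z$ and extends to
$[0,T]$.

Substitute $\nu_{z_t}$ into \eqref{eq:pde}. For almost every $t$, the two sides differ by
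a quadratic times $\nu_{z_t}$. By \eqref{eq:pair}, \eqref{eq:moment} and integration by
parts, that quadratic is orthogonal in $L^2(\nu_{z_t})$ to every quadratic, including
itself. It is therefore zero.

For uniqueness, consider the adjoint equation
$\partial_s\psi+u\cdot\nabla\psi+\tr(D\nabla^2\psi)+g\psi=0$. In reversed time it is
\eqref{eq:pde} with drift $-u$ and fitness $g-\tr A$. By what we have just proved, for any
$t$ and $x_0$ it has a Gaussian solution on $[0,t]$ with $\psi_t(x)=\ee^{-|x-x_0|^2/2}$.
Its Gaussian decay allows us to use it as a test function, after cutting off in space and
smoothing in time. Every solution of \eqref{eq:pde} thus satisfies
$\int\psi_t\,\diff\rho_t=\int\psi_0\,\diff\rho_0$. This determines the convolution of
$\rho_t$ with a standard Gaussian, and hence $\rho_t$.
\end{proof}

\section{The transport cost and the continuous-time loss}\label{app:loss}

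\subsection{Exact cost}\label{app:exact}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
The weighted measure in \eqref{eq:step} has an integrable density that is the exponential
of a quadratic, and $\tau=\id+\nabla\phi$ is an affine bijection. So $\nu^\phi$ is
Gaussian. Also, $\ee^{q\phi}$ is $\nu$-integrable by Cauchy--Schwarz. Define
\[
f_1(x)=q\phi(x),\qquad f_2(y)=-q\min_x\big\{\phi(x)+\tfrac12|x-y|^2\big\}.
\]
The expression in braces is strictly convex in $x$ and is minimised where $\tau(x)=y$.
Thus $f_2$ is a quadratic, $f_2\circ\tau=-q\phi-\frac q2|\nabla\phi|^2$, and
\begin{equation}\label{eq:slack}
|x-y|^2+\gamma f_1(x)+\gamma f_2(y)\ge0,\quad\text{with equality if }y=\tau(x).
\end{equation}

For $s\ge0$ and $f\in\R$ we have
\begin{equation}\label{eq:young}
s\log s-s+1\ge sf+1-\ee^f,\quad\text{with equality if }s=\ee^f.
\end{equation}
Let $\pi$ have finite objective in \eqref{eq:G}, with $\nu'=\nu^\phi$, and apply
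\eqref{eq:young} to the densities of its marginals. Taking $f$ to be a small positive
multiple of $|x|^2$ shows that they have finite second moments, so $f_1$ and $f_2$ are
integrable against them. Taking $f=f_1$ and $f=f_2$, and using \eqref{eq:slack}, shows
that the objective is at least
\begin{equation}\label{eq:dual}
\gamma\int(1-\ee^{f_1})\,\diff\nu+\gamma\int(1-\ee^{f_2})\,\diff\nu^\phi.
\end{equation}
The plan $\pi=(\id,\tau)_\#(\ee^{q\phi}\nu)$ lies on the graph of $\tau$, and its
marginals are $\ee^{f_1}\nu$ and $\ee^{f_2}\nu^\phi$. It gives equality in both
\eqref{eq:slack} and \eqref{eq:young}, so $G(\nu,\nu^\phi)$ equals \eqref{eq:dual}. Both
marginals have mass $\int\ee^{q\phi}\,\diff\nu$, which turns \eqref{eq:dual} into
\eqref{eq:exact}.
\end{proof}

\subsection{Cost between nearby Gaussians}\label{app:local}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Apply \eqref{eq:moment} to the test function $\phi_\zeta$, with $u=\nabla\phi_\xi$,
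$g=2q\phi_\xi$ and $D=0$. For these coefficients $F=\Lambda_z\xi$, so
\begin{equation}\label{eq:energy}
\int\big(\nabla\phi_\xi\cdot\nabla\phi_\zeta+2q\phi_\xi\phi_\zeta\big)\,\diff\nu_z
=m\langle\zeta,\Lambda_z\xi\rangle\qquad(\xi,\zeta\in V).
\end{equation}

Proposition~\ref{prop:exact} applies to $\nu_z$ and $\phi_\xi$ for all $(z,\xi)$ in a
neighbourhood of $Z\times\{0\}$. There, define $\Phi(z,\xi)$ by
$\nu_z^{\phi_\xi}=\nu_{z+\Phi(z,\xi)}$, so that $\Phi(z,0)=0$. The moments of this measure
and the cost \eqref{eq:exact} are Gaussian integrals. They are smooth in $(z,\xi)$ and may
be differentiated under the integral sign. In particular, $\Phi$ is smooth.

By \eqref{eq:step},
\[
\int\phi_\zeta\,\diff\nu_z^{s\phi_\xi}
=\int\phi_\zeta\big(x+s\nabla\phi_\xi(x)\big)\,
\ee^{2qs\phi_\xi+\frac q2s^2|\nabla\phi_\xi|^2}\,\diff\nu_z.
\]
The derivative at $s=0$ is the left side of \eqref{eq:energy}. Comparing with
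\eqref{eq:pair} gives $\partial_\xi\Phi(z,0)=\Lambda_z$.

The integrand of \eqref{eq:exact}, including the factor $\gamma=2/q$, has no terms of
order zero or one in $\phi$. Its term of order two is $|\nabla\phi|^2+2q\phi^2$. Hence
\eqref{eq:energy} with $\zeta=\xi$ gives, locally uniformly in $z$,
\begin{equation}\label{eq:cost}
G(\nu_z,\nu_{z+\Phi(z,\xi)})=m\langle\xi,\Lambda_z\xi\rangle+O(|\xi|^3).
\end{equation}

Fix $z^*\in Z$. The derivative of $(z,\xi)\mapsto(z,\Phi(z,\xi))$ at $(z^*,0)$ is
$\operatorname{diag}(\id,\Lambda_{z^*})$, which is invertible. By the inverse function
theorem, for all $(z,\delta)$ near $(z^*,0)$ the equation $\Phi(z,\xi)=\delta$ has a
solution, smooth in $(z,\delta)$, with
\[
\xi=\Lambda_z^{-1}\delta+O(|\delta|^2).
\]
Substituting into \eqref{eq:cost} proves the expansion uniformly for $z$ near $z^*$. A
finite cover gives uniformity on compact sets.
\end{proof}

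\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\subsubsection*{Convergence of the loss}

By Proposition~\ref{prop:ou}, $\hat\rho_t=\nu_{\hat z_t}$, where on $J_k=(t_{k-1},t_k]$
the path $\hat z$ solves $\dot{\hat z}=F(\hat z,\hat\theta)$ from the initial value
$z_{t_{k-1}}$. Choose a compact neighbourhood $U\subset Z$ of the true trajectory. There
is a constant $\beta$ such that, for $z,z'\in U$ and all $\theta$,
\[
|F(z,\theta)|\le\beta|\theta|,\qquad
|F(z,\theta)-F(z',\theta)|\le\beta|\theta|\,|z-z'|.
\]
On each $J_k$, until $\hat z$ leaves $U$, we have
\[
|\hat z_t-z_t|\le\eta:=\beta\max_k\int_{J_k}\big(|\theta_s|+|\hat\theta_s|\big)\,\diff s.
\]
Since $\eta\to0$ with $\Delta t$, the path never leaves $U$ once $\Delta t$ is small, and
the bound holds throughout.

Let $P$ replace a function by its average on each $J_k$. It is a contraction on
$L^2(0,T)$, and it converges strongly to the identity because it does so on continuous
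functions. Put $r_t=F(z_t,\hat\theta_t-\theta_t)$, so that $r\in L^2$. For $t\in J_k$ put
$z^\Delta_t=z_{t_k}$ and $r^\Delta_t=(\hat z_{t_k}-z_{t_k})/\Delta t$. Integrating the two
ODEs over $J_k$ gives
\[
r^\Delta=Pr+P\big[F(\hat z,\hat\theta)-F(z,\hat\theta)\big].
\]
The last term has $L^2$ norm at most $\beta\eta\|\hat\theta\|_{L^2}$. Thus $r^\Delta\to r$
in $L^2$, while $z^\Delta\to z$ uniformly. Proposition~\ref{prop:local} and the continuity
of $z\mapsto Q_z$ now give
\[
\frac1{\Delta t}\sum_{k=1}^KG(\rho_{t_k},\hat\rho_{t_k})
=\int_0^TQ_{z^\Delta_t}(r^\Delta_t)\,\diff t+O\big(\eta\|r^\Delta\|_{L^2}^2\big)
\longrightarrow\int_0^TQ_{z_t}(r_t)\,\diff t.
\]
So $\Delta t^{-1}L\to\int_0^T\big(Q_{z_t}(r_t)+\lambda R_t\big)\,\diff t$.

To identify this with \eqref{eq:limit}, use \eqref{eq:Q}. We have
$(I+2q\Sigma)^{-1}=q^{-1}X^{-1}$ and
$\omega_{ij}=\sigma_i^2\sigma_{j,q}^2+\sigma_j^2\sigma_{i,q}^2$. For symmetric $B$,
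averaging the terms $(i,j)$ and $(j,i)$ therefore gives
\[
\sum_{i,j}\frac{\sigma_i^2\sigma_{j,q}^2}{\omega_{ij}^2}(w_i^\top Bw_j)^2
=\sum_{i,j}\frac{(w_i^\top Bw_j)^2}{2\omega_{ij}},
\]
as required.

\subsubsection*{Existence and uniqueness of the minimiser}

The penalty $R_t$ is a nonnegative quadratic form in the finite-dimensional vector
$\vartheta$. If it vanishes, then the polynomials $\hat u$ and $\hat g$ vanish
identically, because $\rho_t$ has a positive density. As $\hat\Gamma$ is symmetric, this
forces $\vartheta=0$. The form is continuous in $t\in[0,T]$, so
$R_t(\vartheta)\ge\kappa|\vartheta|^2$ for some $\kappa>0$ independent of $t$. This is the
uniform strong convexity.

Let $\lambda>0$. Since $Q_{z_t}\ge0$ and $r_t$ is affine in $\vartheta$, the integrand of
$\mathcal L$ has the form
\[
\ell_t(\vartheta)=\vartheta^\top M_t\vartheta-2n_t^\top\vartheta+\ell_t(0),
\qquad M_t\succeq\lambda\kappa I.
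\]
Here $M_t$ is continuous, $n_t$ is square integrable and $\ell_t(0)$ is integrable.
Moreover, $n_t$ is continuous if $\theta$ and $\hat D$ are. Being strongly convex,
$\ell_t$ has a unique minimiser $\vartheta_t^\star$ on the closed convex cone
$\{\hat\Gamma\preceq0\}$. Comparison with $\vartheta=0$ gives
$|\vartheta_t^\star|\le2|n_t|/(\lambda\kappa)$.

This minimiser depends continuously on $(M_t,n_t)$, because it is locally bounded and any
limit of minimisers minimises the limiting function. Hence $t\mapsto\vartheta_t^\star$ is
measurable and square integrable, and it is continuous when $\theta$ and $\hat D$ are. Any
other admissible path satisfies $\ell_t(\vartheta_t)>\ell_t(\vartheta_t^\star)$ wherever
$\vartheta_t\ne\vartheta_t^\star$. Integrating in time shows that $\vartheta^\star$ is the
unique minimiser of $\mathcal L$. \qed

\end{document}
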